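# SLRVP: Inpainting Fixed-Rank Color Videos with $s$ Scattered Frequencies from $O(s^2\log n)$ Pixels, with Convergence Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse low-rank inpainting models presume that an efficient algorithm can get more from two priors than from either one. In this paper, we prove this for a class of color videos and higher-order arrays. Consider an $n\times\cdots\times n$ tensor of fixed order $d$ and fixed Tucker rank that uses at most $s$ unknown cosine frequencies in each mode. The frequencies must satisfy an additive condition, which holds with high probability for random sets of size $s\le n^{1/2-\eta}$. We give a polynomial-time algorithm that, from $m=O(s^2\log n)$ noise-free random pixels, converges linearly to any given tensor of this kind with high probability. No assumption is made on conditioning or on the sizes of the coefficients. Sparsity alone requires $s^d$ pixels, and low rank alone requires at least $n$. Under Gaussian noise of known variance $\tau^2$, the mean squared error is at most of order $\tau^2\min\{s/\sqrt m,\,s^d/m\}$ up to logarithms. We also prove that estimators of polylogarithmic degree cannot improve this noisy rate by more than a polylogarithmic factor.

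**Key words:** Color video inpainting, Sparse low-rank tensor completion, Discrete cosine transform, Low-degree lower bound.

## 1 Introduction

Low rank and sparsity under the discrete cosine transform (DCT) are two standard priors for filling in missing pixels. Deng, Su and Huang [8] combine them with a quaternion representation of color in the models SLRQA and SLRQA-NF. Similar models are used for video [23, 24]. Experiments in these works favor the combination. The analysis in [8] concerns convergence to stationary points, so it does not say when the true image is recovered.

The question behind these models is whether the two priors together let an efficient algorithm succeed with far fewer random pixels than either prior requires. We answer it for fixed rank and scattered frequencies. The answer depends on the order of the array. For images, low-degree estimators essentially cannot beat the noisy rate given by sparsity alone. For videos, $s^3$ pixels can be replaced by about $s^2$, and the exponent stays equal to two in every higher order.

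### 1.1 A sparse low-rank model for color videos

Let $I=\{0,\dots,n-1\}$, where $n\ge3$, and let $d\ge 2$. A tensor is a function $X:I^d\to\mathbb R$. The inner product, the norm $\|\cdot\|$ and the $L^4$ norm $\|\cdot\|_4$ refer to the uniform probability measure. The DCT basis is
$$\varphi_0=1,\qquad \varphi_a(i)=\sqrt2\cos(a\theta_i)\quad(1\le a<n),\qquad \theta_i=\frac{\pi(2i+1)}{2n}.$$
Write $X=\sum_{\mathbf a}W_{\mathbf a}\varphi_{\mathbf a}$, where $\varphi_{\mathbf a}=\varphi_{a_1}\otimes\cdots\otimes\varphi_{a_d}$, and put $S_l(X)=\{a_l:W_{\mathbf a}\ne0\}$. We say that $X$ has rank at most $r$ if all $d$ mode unfoldings of $W$ do. The model is
$$\mathcal M(r,s)=\{X:\ X\text{ has rank at most }r,\ \ |S_l(X)|\le s\text{ for all }l\},\qquad 1\le s\le n.$$
We observe the positions $z_j$ and the values
$$y_j=X(z_j)+\tau\xi_j,\qquad j=1,\dots,m. \tag{1}$$
The $z_j$ are uniform on $I^d$, the $\xi_j$ are standard Gaussian, and all are independent. The case $\tau=0$ is noise-free inpainting.

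A color video is a pure quaternion tensor. If an unfolding has quaternion rank at most $r$, expanding a rank factorization shows that each channel of it has real rank at most $4r$. The quaternion DCT is the channelwise DCT multiplied by a unit quaternion, so its support contains that of each channel. Our recovery results therefore apply to the quaternion model channel by channel, with $4r$ in place of $r$. We treat one channel from now on.

### 1.2 Related work

**One prior.** Compressed sensing recovers the $s^d$ coefficients from $s^d\,\mathrm{polylog}(n)$ pixels [20]. The standard polynomial-time guarantees for low-rank tensor completion use about $n^{d/2}$ entries [3, 17, 18]. Side information can reduce this to nearly $n$ [25].

**Both priors.** Oymak et al. [19] showed that a sum of norms does essentially no better than its best term. For matrices, efficient near-optimal recovery is known for specially designed measurements [2, 11], and for Gaussian measurements when the factors have dominant entries [15]. Foucart et al. [11] ask what efficient algorithms can achieve without such designs. We know of no earlier polynomial-time guarantee for (1) that allows arbitrary coefficients and has a sample size $s^{O(1)}\log n$ with exponent independent of $d$.

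**Techniques.** Chen and Meka [5] use a nonlinear function of the responses to learn low-rank polynomials of Gaussian inputs. For cosines, squaring the responses reveals only sums and differences of frequencies. This leads to a form of sparse Fourier phase retrieval. Jaganathan, Oymak and Hassibi [14] solve that problem for a vector with random support of size $n^{1/2-\eta}$ from exact data. We need a version that tolerates errors, allows rank above one, and holds for all coefficients on a given support.

We also borrow barycentric spanners [1], median decoding [4], uniform median-of-means bounds [9], and the division of an iteration into stages at singular value gaps [13]. The lower bound uses the cumulant method of Schramm and Wein [22]. Its $s^d/m$ branch corresponds to the known barrier for sparse tensor PCA [6].

### 1.3 Contribution

- We propose SLRVP, a sparse low-rank algorithm based on *variance profiles*. For fixed order and rank and scattered frequencies, it converges globally and linearly to the true tensor from $O(s^2\log n)$ noise-free pixels (Theorem 4.1). The sample size does not depend on the target accuracy, the condition number or the smallest coefficient.

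- We show that random sets of at most $n^{1/2-\eta}$ frequencies are scattered with high probability (Proposition 4.1). This is nearly the whole range in which $s^2<n$.

- With noise, and for $m\ge Cs^2\log n$, the squared error is at most $C\tau^2\min\{s\sqrt{\log n/m},\,s^d\log n/m\}$. We prove a lower bound for low-degree estimators that matches both branches up to logarithms, already for rank one and random frequencies (Theorem 5.1).

The algorithm is given $r$, $s$ and $\tau$. The exponent in its running time is large and depends on $d$, $r$ and $\eta$, so the result concerns polynomial-time solvability rather than practical speed.

### 1.4 Organization

Section 2 collects notation and cited tools. Section 3 describes the algorithm, and Section 4 proves its convergence. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Preliminaries

We identify a function on $I$ with its vector of DCT coefficients. A subspace *uses* the frequency $a$ if one of its elements has a nonzero $a$-th coefficient. The *mode spaces* of a tensor are the column spaces of its unfoldings. Singular values always refer to the coefficient tensor. For an integer $c$, summing a geometric series gives
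$$\mathbb E_i\cos(c\theta_i)=0\quad\text{unless } c\equiv0 \pmod{2n}. \tag{2}$$
Congruences are modulo $2n$ unless stated otherwise. We write $\pm S=S\cup(-S)$. The median of an even number of values is the lower one.

For a subspace $U_l$ attached to mode $l$, the projections $P_{U_l}$ and $P_{U_l}^\perp$ act on the $l$-th variable. Projections in different modes commute. For any set of modes,
$$\Big\|R-\prod_lP_{U_l}R\Big\|\le\sum_l\|P_{U_l}^\perp R\|. \tag{3}$$

The following results will be used.

**(F1) Truncated higher-order SVD [7].** Let $\mathcal H_r(Y)$ be obtained by projecting each mode of $Y$ onto its $r$ leading singular vectors. It has rank at most $r$, and its mode spaces lie in those of $Y$. Moreover $\|Y-\mathcal H_r(Y)\|\le\sqrt d\,\|Y-X\|$ for every $X$ of rank at most $r$.

**(F2) Warren's bound; see [12].** If $M\ge p$, then $M$ real polynomials of degree at most $\Delta$ in $p$ variables have at most $(8e\Delta M/p)^p$ sign patterns.

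**(F3) The Vapnik–Chervonenkis inequality [10, Theorem 12.5].** Suppose a class of events cuts out at most $\mathcal S$ subsets of any $M$ points. For $M$ independent draws from one distribution, all empirical frequencies are within $t$ of their probabilities, except with probability $8\mathcal Se^{-Mt^2/32}$.

**(F4) The cumulant bound [22, Fact 1.1, Theorem 2.2 and Section 2.5].** Let $y_j=x_j+\tau\xi_j$, with $\tau>0$ and standard Gaussian noise independent of the bounded random vector $(x,x_1,\dots,x_m)$. Suppose $\mathbb Ex=0$, and let $\kappa$ denote joint cumulants. Every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E(f(y)-x)^2\ge\mathbb Ex^2-\sum_{q=1}^D\frac1{q!\,\tau^{2q}}\sum_{j_1,\dots,j_q}\kappa(x,x_{j_1},\dots,x_{j_q})^2 .$$

**(F5) The Leonov–Shiryaev formula [16].** If the bounded families $(Y_{e,l})_{e=0}^q$, $l=1,\dots,d$, are mutually independent, then
$$\kappa\Big(\prod_lY_{0,l},\dots,\prod_lY_{q,l}\Big)=\sum_{\pi_1,\dots,\pi_d}\ \prod_l\prod_{G\in\pi_l}\kappa(Y_{e,l}:e\in G).$$
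The sum is over tuples of partitions of $\{0,\dots,q\}$ whose join has one block.

## 3 Algorithm framework

The algorithm takes two positive integers $K$ and $J$, which come from Assumption 4.1. Set
$$\delta=\frac1{16d^2(1+\sqrt d)},\quad A=\frac{1+\sqrt r}{\delta},\quad N=\lceil dr(1+2\log_2A)\rceil,\quad \epsilon=C_1s\sqrt{\frac{\log n}m}.$$
The constants $C_0,C_1\ge1$ and $0<\omega\le1/100$ are fixed in Section 4. In Sections 3 and 4, constants depend only on $d,r,K,J$ unless stated otherwise.

Divide the samples into equal batches $0,1,\dots,N+1$. Divide batch $0$ into $\lceil C_0s\log n\rceil$ equal blocks, and each other batch into $\lceil C_0\log n\rceil$ equal blocks. Remainders are discarded. The *estimate* of a statistic on a batch is the median of its block averages.

For a current tensor $Y$, put
$$R=X-Y,\qquad \nu^2=\|R\|^2+\tau^2,\qquad \tilde y=y-Y(z).$$
Let $\hat\nu^2$ and $\widehat{\langle R,g\rangle}$ be the estimates of $\tilde y^2$ and $\tilde y\,g(z)$ on batch $0$. Put $\widehat E(Y)=\hat\nu^2-\tau^2$.

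### 3.1 The main iteration

**Algorithm 1 (SLRVP).** Set $X_0=0$. For $k=0,1,\dots$, perform Steps 1–3.

1. If $\widehat E(X_k)\le\epsilon\tau^2/\omega$, go to Step 4.
2. Run Algorithm 2 on $X_k$, with its own mode spaces as test spaces. If the output satisfies
$$\widehat E(Y^+)\le\widehat E(X_k)/16, \tag{4}$$
set $X_{k+1}=Y^+$ and skip Step 3.
3. Run Algorithm 3 on the next unused batch among $1,\dots,N$, obtaining a list of test spaces for each mode. Run Algorithm 2 on $X_k$ for every tuple from these lists. Let $X_{k+1}$ be the first output satisfying (4). Report failure if no batch or no such output is available.
4. If $s^d\log n/m\ge s\sqrt{\log n/m}$, return $X_k$. Otherwise, with $Y=X_k$, estimate $\tilde y\varphi_{\mathbf a}(z)$ on batch $N+1$ for every $\mathbf a$. Add those estimates whose modulus exceeds $2\epsilon\hat\nu/s$ to the coefficients of $X_k$, and return the result.

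**Algorithm 2 (refinement).** The input is a tensor $Y$ with mode spaces $U_l$, and test spaces $T_1,\dots,T_d$.

1. For each $l$, let $w$ range over an orthonormal product basis of $\bigotimes_{l'\ne l}T_{l'}$. Form the vector $q_w=(\widehat{\langle R,\varphi_x\otimes w\rangle})_{x\in I}$, with $\varphi_x$ placed in mode $l$. Set to zero its entries of modulus at most $t_w=2\epsilon\hat\nu\|w\|_4/\sqrt s$.
2. Put $V_l=U_l+\operatorname{span}\{q_w\}$.
3. With $g$ ranging over an orthonormal product basis of $\bigotimes_lV_l$, return
$$Y^+=\mathcal H_r\Big(Y+\sum_g\widehat{\langle R,g\rangle}\,g\Big).$$

### 3.2 Test spaces from the variance profile

If the energy of $R$ is evenly spread, each coefficient has size $s^{-d/2}\|R\|$, and detecting it takes about $s^d$ samples. We avoid this by squaring $R$ and averaging out all modes but one.

Let $\Gamma$ be the Gram matrix of the rows of the mode-$l$ unfolding of the coefficients of $R$. Write $z=(i_1,\dots,i_d)$. Orthonormality in the other modes gives
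$$H_l(c):=\mathbb E\big[R(z)^2\cos(c\theta_{i_l})\big]=\sum_{a,a'}\Gamma_{aa'}\,\mathbb E_i\big[\varphi_a(i)\varphi_{a'}(i)\cos(c\theta_i)\big]. \tag{5}$$
It suffices to know $\Gamma$ to entrywise accuracy about $\|R\|^2/s$, whatever the order $d$. The entry $\Gamma_{xb}$ appears at frequency $x-b$, where other entries may also appear. Algorithm 3 guesses a bounded number of frequencies $b$ and removes this interference by taking medians.

**Algorithm 3 (test spaces for mode $l$).** On the given batch, let $\widehat H_l(c)$ be the estimate of $\tilde y^2\cos(c\theta_{i_l})$ for $1\le c<n$. Put $\vartheta=2\epsilon\hat\nu^2/s$. Enumerate all choices of

- sets $F_0\subseteq F\subseteq I$ with $0\in F$ and $|F|\le1+4rK+J$;
- disjoint sets $B_1,\dots,B_{2K}\subseteq F\setminus\{0\}$, each of size at most $2r$, with union $B$;
- at most $2r$ vectors $c^{j}\in(m^{-1}\mathbb Z\cap[-1,1])^B$.

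For each choice, set $w_j=0$ on $F$ and
$$w_j(x)=\operatorname*{median}_{1\le t\le2K}\ \sum_{b\in B_t}c^{j}_b\,\widehat H_l(|x-b|)\qquad(x\notin F).$$
Set to zero all entries of modulus at most $2r\vartheta$. Add the span of the $w_j$ and of $\{\varphi_a:a\in F_0\}$ to the list, provided it uses at most $s$ frequencies.

Each list has $(nm)^{O(1)}$ members, all of bounded dimension. An iteration of Algorithm 1 therefore takes $(nm)^{O(1)}$ real arithmetic operations and singular value decompositions.

## 4 Convergence analysis

### 4.1 Scattered frequencies

Let $S\subseteq I$, $b\in S\setminus\{0\}$ and $x\in I\setminus\{0,b\}$. We say that $x$ *clashes* with $b$ if
$$x\equiv b+a+a'\quad\text{for some } a,a'\in(\pm S)\setminus\{x\}.$$

**Assumption 4.1.** The tensor $X$ belongs to $\mathcal M(r,s)$, and each set $S=S_l(X)$ is *scattered* in the following sense.

- **A1.** Every $c\not\equiv0$ has at most $K$ ordered representations $c\equiv a+a'$ with $a,a'\in\pm S$.
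- **A2.** For every $B\subseteq S\setminus\{0\}$ with $|B|\le4rK$, at most $J$ elements of $I\setminus(B\cup\{0\})$ clash with $K$ or more elements of $B$.

Both conditions pass to subsets, and neither involves the values of the coefficients. The next proposition shows that they are typical.

**Proposition 4.1.** Fix $r$ and $0<\eta\le1/2$, and put $\rho=n^{-1/2-\eta}$. There are $K,J,C$, depending only on $r$ and $\eta$, with the following property. If a random set $S\subseteq I$ satisfies $\mathbb P(Z\subseteq S)\le\rho^{|Z|}$ for all $Z\subseteq I\setminus\{0\}$, then it is scattered with probability at least $1-C/n$.

*Proof.* We may assume $0\in S$. Put
$$h=\lceil1/\eta\rceil,\quad K_0=8h+4,\quad K=18hK_0,\quad\beta=4rK,\quad J=\big(2(\beta+1)(2h+1)\big)^3 .$$
Both $n\rho^2$ and $\rho$ are at most $n^{-2\eta}$.

Fix $c\not\equiv0$. At most four representations of $c$ have a zero entry or two equal entries. Every other representation has two distinct nonzero absolute values, and each absolute value occurs in at most four representations. Hence more than $K_0$ representations yield $h$ of them involving $2h$ distinct nonzero elements of $S$. The probability that this happens for some $c$ is at most $2n(2n\rho^2)^h\le C/n$. This proves A1 with the smaller bound $K_0$.

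Suppose that this bound holds and that A2 fails for some $B$. Call $x\in I\setminus(B\cup\{0\})$ *bad* if it clashes with at least $K$ elements of $B$. A *witness* for $x$ is an ordered triple in $(\pm S)\setminus\{x\}$ with sum congruent to $x$.

At most $K_0$ witnesses have a prescribed entry in a prescribed position. Thus a witness shares an absolute value with at most $18K_0$ witnesses, itself included. Every bad $x$ therefore has $h$ witnesses whose first entries lie in $B$ and whose sets of absolute values are pairwise disjoint.

Start with $Z_0=B\cup\{0\}$. For $j=1,\dots,\beta+1$, choose a bad $x_j$ that is not congruent to a sum of three elements of $\pm Z_{j-1}$. Form $Z_j$ by adding the absolute values of its $h$ witnesses. This choice is possible because $|Z_{j-1}|\le(\beta+1)(2h+1)$ and there are more than $J$ bad elements. Each witness contributes one or two new nonzero elements of $S$, and no new element is contributed twice.

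We now take a union bound over these configurations. There are at most $n^\beta$ choices of $B$ and $n$ choices of each $x_j$. Given $x_j$, a witness with two new elements can be chosen in $O(n)$ ways. A witness with one new element can be chosen in $O(1)$ ways, since its last two entries are equal or one of them lies in $\pm Z_{j-1}$. (They cannot be opposite, because $x_j\notin B$.) The total probability is at most
$$Cn^\beta\big(n(n\rho^2+\rho)^h\big)^{\beta+1}\le C'/n. \qquad\square$$

### 4.2 Global convergence for Algorithm 1

Assumption 4.1 is in force throughout this subsection, and $S_l=S_l(X)$. Call $Y$ *admissible* if it has rank at most $r$ and $S_l(Y)\subseteq S_l$ for all $l$. Its residual $R=X-Y$ then lies in $\mathcal M(2r,s)$.

Lemma 4.1 follows a classical argument for sets with few additive representations [21]. It applies to every residual, and so replaces the usual incoherence assumption.

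**Lemma 4.1.** If $S_l(R)\subseteq S_l$ for all $l$, then $\|R\|_4^4\le(K+1)^d\|R\|^4$.

*Proof.* In one variable, write $f(i)=\sum_{a\in\pm S}g_ae^{\sqrt{-1}a\theta_i}$, with real $g_a=g_{-a}$ and $\sum g_a^2=\|f\|^2$. Let $u_c=\sum_{a+a'\equiv c}|g_ag_{a'}|$. By (2), $\mathbb Ef^4\le\sum_{c\bmod 2n}u_c^2$. We have $u_0=\|f\|^2$. For $c\not\equiv0$, A1 and Cauchy–Schwarz give $u_c^2\le K\sum_{a+a'\equiv c}g_a^2g_{a'}^2$. Hence $\mathbb Ef^4\le(K+1)\|f\|^4$.

In several variables, write $R=\sum_a\varphi_a\otimes R_a$. Then
$$\mathbb ER^4\le(K+1)\,\mathbb E\Big(\sum_aR_a^2\Big)^2\le(K+1)\Big(\sum_a\|R_a\|_4^2\Big)^2,$$
and induction completes the proof. $\square$

Lemma 4.2 controls the estimates. Its first part is uniform, so batch $0$ can be reused indefinitely.

**Lemma 4.2.** For suitable $C_0,C_1,C$ and $m\ge Cs\log n$, the following hold.

(i) With probability at least $1-1/(2n)$, for all admissible $Y$ and all $g\in\mathcal M(1,s)$,
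$$|\hat\nu^2-\nu^2|\le\epsilon\nu^2,\qquad \big|\widehat{\langle R,g\rangle}-\langle R,g\rangle\big|\le\epsilon\nu\|g\|_4/\sqrt s. \tag{6}$$

(ii) Fix an admissible $Y$ and a batch other than $0$. With probability at least $1-1/(2n(N+1))$,
$$|\widehat H_l(c)-H_l(c)|\le\epsilon\nu^2/s\qquad\text{for all $l$ and }1\le c<n, \tag{7}$$
and the estimate of every $\tilde y\varphi_{\mathbf a}(z)$ is within $\epsilon\nu/s$ of $\langle R,\varphi_{\mathbf a}\rangle$.

*Proof.* Each statistic $\zeta$ has the indicated mean; for (7) this uses (2). By Lemma 4.1,
$$\mathbb E\tilde y^4\le C\nu^4,\qquad \mathbb E\tilde y^2g^2\le C\nu^2\|g\|_4^2 .$$
Call a block of size $b$ *poor* if its average $\bar\zeta$ satisfies $(\bar\zeta-\mathbb E\zeta)^2>16\,\mathbb E\zeta^2/b$. By Chebyshev's inequality, this has probability at most $1/16$. If fewer than half of the blocks are poor, the estimate has error at most $4(\mathbb E\zeta^2/b)^{1/2}$.

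For (ii), we have $b\ge m/(C\log n)$. Hoeffding's inequality and a union bound over at most $dn+n^d$ statistics give the claim.

For (i), the frequency sets of $(R,g)$ can be chosen in at most $n^{2ds}$ ways. For each choice, the Tucker form parametrizes $(R,g)$ polynomially by $O(s)$ real numbers. Being poor is a polynomial inequality of degree at most $4(d+1)$ in these parameters. By (F2), these events cut out at most $(CnM)^{Cs}$ subsets of $M$ blocks.

Apply (F3) with $t=1/4$ and $M=\lceil C_0s\log n\rceil$. For large $C_0$, with the required probability, every statistic has fewer than $M/2$ poor blocks. Since $b\ge m/(Cs\log n)$, (6) follows. $\square$

Lemmas 4.3–4.5 are deterministic. In them we assume (6) and $\epsilon\le1/2$, so that $\nu^2/2\le\hat\nu^2\le2\nu^2$. The first one identifies which test spaces lead to progress.

**Lemma 4.3 (Sufficient descent).** Let $Y$ be admissible, with mode spaces $U_l$. Let each $T_l$ use at most $s$ frequencies and have dimension at most $2r+1+4rK+J$. Then the output $Y^+$ of Algorithm 2 is admissible. If, in addition, each $T_l$ uses only frequencies in $S_l$ and
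$$\|P_{U_l}^\perp P_{T_{l'}}^\perp R\|\le\delta\|R\|\qquad\text{for all }l\ne l', \tag{8}$$
then $\|X-Y^+\|\le\|R\|/16+C_2\epsilon\nu$ for a constant $C_2$.

*Proof.* Put $R_w=(\langle R,\varphi_x\otimes w\rangle)_{x\in I}$. By (6), each entry of $R_w$ is estimated to within $t_w$. After thresholding, $q_w$ is therefore supported in $S_l$, and $\|q_w-R_w\|\le2t_w\sqrt s$. Thus $V_l$ uses only frequencies in $S_l$, and (F1) shows that $Y^+$ is admissible.

Under the additional hypotheses, Lemma 4.1 bounds the $L^4$ norms of all the basis elements $w$ and $g$. Their number is bounded as well. Write $P=\prod_{l'\ne l}P_{T_{l'}}$, so that $PR=\sum_wR_w\otimes w$. Since $V_l$ contains $U_l$ and all the $q_w$, (3) and (8) give
$$\|P_{V_l}^\perp R\|\le\|P_{V_l}^\perp PR\|+\|P_{U_l}^\perp(R-PR)\|\le C\epsilon\nu+d\delta\|R\|.$$
By (3) and (6), the tensor before truncation is within $d^2\delta\|R\|+C\epsilon\nu$ of $X$. By (F1), truncation multiplies this bound by at most $1+\sqrt d$. $\square$

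Lemma 4.4 is used to bound the number of fresh batches.

**Lemma 4.4.** Let $Y$ be admissible and $e=\|X-Y\|>0$. If no unfolding of $X$ has a singular value in $[e/A,Ae]$, then (8) holds with $T_l=U_l$.

*Proof.* Since $P_{U_l}^\perp Y=0$, we have $\|P_{U_l}^\perp X\|\le e$, and we may replace $R$ by $X$ on the left of (8). Let $\Pi$ project mode $l$ onto the singular vectors of $X$ whose singular values exceed $Ae$. Then $\|P_{U_l}^\perp\Pi\|_{\rm op}\le1/A$ and $\|X-\Pi X\|\le\sqrt r\,e/A$. Consequently,
$$\|P_{U_l}^\perp P_{U_{l'}}^\perp X\|\le\|P_{U_l}^\perp\Pi\|_{\rm op}\|P_{U_{l'}}^\perp X\|+\|X-\Pi X\|\le(1+\sqrt r)e/A=\delta e.\qquad\square$$

Lemma 4.5 handles all remaining iterations, including the first.

**Lemma 4.5 (Decoding the profile).** Let $Y$ be admissible and suppose (7) holds. The list for mode $l$ contains a space $T$ that uses only frequencies in $S_l$ and satisfies
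$$\|P_T^\perp R\|^2\le48r^2\epsilon\nu^2 .$$

*Proof.* Write $S=S_l$ and $\Gamma=\mathbf V\mathbf V^{\mathsf T}$. The rows $v_a\in\mathbb R^{2r}$ of $\mathbf V$ vanish for $a\notin S$, and $|\Gamma_{ab}|\le\operatorname{tr}\Gamma=\|R\|^2$.

We first claim that, for $b\in S\setminus\{0\}$ and $x\in I\setminus\{0,b\}$,
$$H_l(|x-b|)=\Gamma_{xb}\qquad\text{if $x$ does not clash with $b$.} \tag{9}$$
By (2), a term of (5) with $c=|x-b|$ vanishes unless $x-b\equiv\pm a\pm a'$ and $a,a'\in S$. In the absence of a clash, one signed summand is $x$, so the other is $-b$. Only the terms $(x,b)$ and $(b,x)$ remain. Since $\varphi_x\varphi_b=\cos((x+b)\theta)+\cos((x-b)\theta)$, each contributes $\Gamma_{xb}/2$. This proves (9).

Next we exhibit a successful choice in the enumeration. Any finite family of vectors contains a basis of its span in which all members have coefficients in $[-1,1]$. Indeed, take a basis of maximal volume and apply Cramer's rule.

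Choose such a basis, indexed by $B_1$, for $(v_a)_{a\in S\setminus\{0\}}$. Remove it and repeat, obtaining $B_1,\dots,B_{2K}$ and then one further basis $B_*$. Some of these sets may be empty. Put $B=\bigcup_tB_t$. Let $F$ consist of $0$, the set $B$, and the at most $J$ exceptional elements in A2. Put $F_0=F\cap S$.

For each $j\in B_*$ and each $t$, we have
$$v_j=\sum_{b\in B_t}\bar c^{\,j}_bv_b,\qquad|\bar c^{\,j}_b|\le1 .$$
Let $c^j$ be $\bar c^{\,j}$ rounded to the grid.

Fix $x\notin F$. At least $K+1$ of the $2K$ sets $B_t$ contain no element that clashes with $x$. For each of these, (7) and (9) give
$$\Big|\sum_{b\in B_t}c^j_b\widehat H_l(|x-b|)-\Gamma_{xj}\Big|\le2r\vartheta+\frac1m\sum_{b\in B_t}|\Gamma_{xb}| .$$
The last term is zero if $x\notin S$. It is always at most $2r\vartheta$, because $\vartheta\ge\epsilon\nu^2/s\ge\|R\|^2/m$. The median satisfies the same two bounds. After thresholding, $w_j$ is thus supported in $S\setminus F$, and
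$$|w_j(x)-\Gamma_{xj}|\le6r\vartheta\qquad(x\in S\setminus F).$$
In particular, the resulting space $T$ uses only frequencies in $S$ and is on the list.

Let $Q=P_T^\perp$, and let $\mathbf V'$ be $\mathbf V$ with the rows in $F$ set to zero. Then $Q\mathbf V=Q\mathbf V'$, since $T$ contains $\varphi_a$ for all $a\in F\cap S$. By the choice of $B_*$, we can write $\mathbf V'=\mathbf C\mathbf V_*$, where $\mathbf V_*$ has rows $(v_j)_{j\in B_*}$ and $\|\mathbf C\|_F\le\sqrt{2rs}$. Column $j$ of $\mathbf V'\mathbf V_*^{\mathsf T}$ is within $6r\vartheta\sqrt s$ of $w_j\in T$. Hence
$$\|P_T^\perp R\|^2=\|Q\mathbf V'\|_F^2=\langle Q\mathbf V'\mathbf V_*^{\mathsf T},\mathbf C\rangle_F\le12r^2s\vartheta\le48r^2\epsilon\nu^2.\qquad\square$$

We can now prove the main result.

**Theorem 4.1 (Global convergence to the true tensor).** There is a constant $C=C(d,r,K,J)$ with the following property. Let $X$ satisfy Assumption 4.1, let $\tau\ge0$, and let $m\ge Cs^2\log n$. With probability at least $1-1/n$, Algorithm 1 does not fail, and the following hold.

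1. Every iterate satisfies $\|X_k-X\|\le2^{-k}\|X\|$.
2. If the algorithm stops, its output satisfies
$$\|\widehat X-X\|^2\le C\tau^2\min\Big\{s\sqrt{\frac{\log n}m},\ \frac{s^d\log n}m\Big\}. \tag{10}$$
3. If $\tau>0$, it stops after $O(\log(2+m\|X\|/\tau))$ iterations.

In particular, when $\tau=0$, the algorithm either returns $X$ or converges to it linearly, using the same $m$ pixels throughout.

*Proof.* Choose $\omega\le1/100$ such that $2C_2\omega\le1/16$ and $144r^2\omega\le\delta^2$. Choose $C$ large enough that Lemma 4.2 applies and $\epsilon\le\omega$.

When a batch other than $0$ is used, the current iterate depends only on previously used batches. Lemma 4.2(ii) therefore applies conditionally whenever that iterate is admissible. With probability at least $1-1/n$, all the conclusions of Lemma 4.2 needed below hold.

We argue by induction, starting from the admissible tensor $X_0=0$. Let $X_k$ be admissible and put $e=\|X_k-X\|$. By (6), every admissible $Y$ satisfies
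$$\big|\widehat E(Y)-\|X-Y\|^2\big|\le\epsilon\big(\|X-Y\|^2+\tau^2\big). \tag{11}$$
Suppose that Step 1 does not stop the iteration. Then $(1+\epsilon)e^2>(1/\omega-1)\epsilon\tau^2$. It follows that $e>0$ and
$$\epsilon\tau^2\le2\omega e^2,\qquad\epsilon\nu^2\le3\omega e^2,\qquad\epsilon\nu\le2\omega e. \tag{12}$$

Every output $Y^+$ of Algorithm 2 is admissible by Lemma 4.3. Since $\omega\le1/100$, (11) and (12) give
$$\|X-Y^+\|\le e/8\ \Longrightarrow\ \text{(4)}\ \Longrightarrow\ \|X-Y^+\|\le e/2 .$$
By Lemma 4.3 and (12), the first inequality holds whenever the test spaces use only true frequencies and satisfy (8).

If Step 3 is run, Lemma 4.5 and (12) provide test spaces with
$$\|P_{T_l}^\perp R\|^2\le144r^2\omega e^2\le\delta^2e^2 .$$
These satisfy (8), so some output is accepted. In either step, $X_{k+1}$ is admissible and the error at least halves.

By Lemma 4.4, Step 3 is reached only when $e\in[\sigma/A,A\sigma]$ for one of the at most $dr$ nonzero singular values $\sigma$ of the unfoldings of $X$. Each such interval contains at most $1+2\log_2A$ of the errors. Hence the $N$ batches suffice, and claim 1 follows.

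Before the algorithm stops, (12) gives $e^2\ge\epsilon\tau^2\ge\tau^2/\sqrt m$. Together with claim 1, this proves claim 3.

When Step 1 stops the iteration, (11) gives $e^2\le C\epsilon\tau^2$. This is the first branch of (10), and it implies $\nu^2\le C\tau^2$. Suppose the correction in Step 4 is applied. By Lemma 4.2(ii), it adds no coefficient outside $S_1\times\cdots\times S_d$, and it leaves an error of at most $4\epsilon\hat\nu/s$ in each coefficient inside. The squared error is then at most $Cs^{d-2}\epsilon^2\tau^2$, which is the second branch. $\square$

**Corollary 4.1.** Fix $d$, $r$ and $0<\eta\le1/2$. Let $S_1,\dots,S_d$ be uniformly random $s$-element subsets of $I$, with $s\le n^{1/2-\eta}$. With probability $1-O(1/n)$, Theorem 4.1 applies to every tensor of rank at most $r$ whose frequencies lie in these sets. The constants depend only on $d$, $r$ and $\eta$.

*Proof.* We have $\mathbb P(Z\subseteq S_l)\le(s/n)^{|Z|}$. Apply Proposition 4.1 to each mode. $\square$

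**Remark 4.1.** Some condition on the frequencies is likely to be necessary. If $s$ divides $n$, the multiples of $n/s$ span the reflected periodic extensions of all functions on $s$ points. This support therefore contains ordinary tensor completion with side $s$. With noise, that problem is conjectured to require about $s^{d/2}$ samples in polynomial time (see [3]), which exceeds $s^2$ when $d\ge5$.

## 5 Lower bounds

### 5.1 Single priors and sums of norms

The tensors with given frequency sets of size $s$ form a space of dimension $s^d$. Sparsity alone thus cannot identify them from fewer than $s^d$ pixels. If $m<n$, some slice is unobserved. Rescaling that slice does not raise the rank, so low rank alone cannot identify a tensor whose slices are all nonzero.

The convex form of the combined model also needs order $s^d$ pixels, by the argument of [19].

**Proposition 5.1.** Let $\tau=0$ and $s\le\sqrt n$. Let $X$ have rank one and $s^d$ nonzero coefficients of equal modulus. With probability at least $1-m/s^d$, some tensor that fits the data has a strictly smaller coefficient $\ell_1$ norm than $X$, and a strictly smaller nuclear norm in every unfolding.

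*Proof.* Normalize $\|X\|=1$, so that the $\ell_1$ norm is $s^{d/2}$ and each nuclear norm is $1$. Let $Y$ agree with $X$ at the observed pixels and vanish elsewhere. Then $\mathbb E\|Y\|^2\le m/n^d$. By Markov's inequality, $\|Y\|^2<(s/n)^d$ with the stated probability. The corresponding norms of $Y$ are at most $n^{d/2}\|Y\|<s^{d/2}$ and $\sqrt n\,\|Y\|<1$. $\square$

### 5.2 Low-degree estimators

An estimator has *degree* $D$ if each output entry is a polynomial of degree at most $D$ in $y_1,\dots,y_m$. The coefficients may depend arbitrarily on the positions. In this subsection, constants depend only on $d$.

Let $\rho=s/n$. Let $u_{l,a}$ be independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $\rho$. Consider the rank-one prior
$$X=\lambda s^{-d/2}f_1\otimes\cdots\otimes f_d,\qquad f_l=\sum_{a\in I}u_{l,a}\varphi_a . \tag{13}$$
It satisfies $\mathbb E\|X\|^2=\lambda^2$.

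We first prove two lemmas on the terms arising from (F4) and (F5). Fix a partition of $\{1,\dots,q\}$ into $t$ *classes*, which will record repeated samples. Suppose $t_o$ classes have odd size and $t_e$ have even size. Fix also partitions $\pi_1,\dots,\pi_d$ of $\{0,\dots,q\}$ into blocks of even size, such that their join has one block.

Call a block *free* if it does not contain $0$. Let $b_l$ be the number of free blocks of $\pi_l$. Form the matrix whose rows are these blocks, whose columns are the classes, and whose entries are the intersection sizes. Let $\varrho_l$ be its rank over $\mathbb F_2$.

**Lemma 5.1.** Give each class an independent uniform value in $I$, and let $i_e$ be the value of the class containing $e$. Put $\Phi_G=\sum_{a\in I}\prod_{e\in G}\varphi_a(i_e)$. Then
$$\mathbb E\prod_{G\in\pi_l\text{ free}}\Phi_G^2\le32^q\,n^{2b_l-\varrho_l}.$$

*Proof.* For $\sigma\in\{\pm1\}^G$, put $Q_\sigma=\frac12\sum_{e\in G}\sigma_e(2i_e+1)$. This is an integer because $|G|$ is even. Expanding the product of cosines gives
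$$\Phi_G=1+2^{|G|/2}\,\mathbb E_\sigma\sum_{a=1}^{n-1}\cos(\pi aQ_\sigma/n).$$
The inner sum is $0$ or $-1$ unless $Q_\sigma\equiv0$. Call $G$ *resonant* if $Q_\sigma\equiv0$ for some $\sigma$. Then $|\Phi_G|\le2^{|G|}$ for a nonresonant block, and $|\Phi_G|\le2^{|G|}n$ always.

Consider a set of $j$ free blocks. There are at most $\prod_G2^{|G|}(|G|+1)\le4^q$ ways to choose their signs and the multiples of $2n$ that the $Q_\sigma$ equal. Each choice gives an integer linear system in the class values. Its rank modulo two, and hence its rational rank, is at least $\varrho_l-(b_l-j)$. The system therefore holds with probability at most $n^{b_l-j-\varrho_l}$.

The event that exactly these blocks are resonant thus contributes at most $16^qn^{b_l+j-\varrho_l}$ to the expectation. Sum over the at most $2^q$ sets of blocks and use $j\le b_l$. $\square$

Lemma 5.2 is the source of the two exponents in (10). A sample used an odd number of times costs $s^d$, while one used an even number of times costs only $s^2$.

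**Lemma 5.2.** $\displaystyle\sum_{l=1}^d(q-2b_l+2\varrho_l)\ge d\,t_o+2t_e$.

*Proof.* Add $\{0\}$ as one more odd class. For each $l$, form a bipartite multigraph on the $t+1$ classes and the $b_l+1$ blocks of $\pi_l$. Each $e\in\{0,\dots,q\}$ is an edge joining its class to its block. The biadjacency matrix has rank $\varrho_l+1$ over $\mathbb F_2$, because the new column is the unit vector at the block containing $0$.

The vertices of odd degree are exactly the $t_o+1$ odd classes. Let $c_l$ be the number of components containing none of them. By Euler's theorem, the edges split into $c_l$ closed trails and $(t_o+1)/2$ open trails whose ends are classes.

Give each visit to a vertex its own copy of that vertex. The trails become disjoint cycles and paths, with $q+1+(t_o+1)/2$ vertices in total. A path with $2j$ edges has biadjacency rank $j$. A cycle with $2j$ edges has rank $j-1$ over $\mathbb F_2$. The total rank is therefore $(q+1)/2-c_l$.

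Merging two copies replaces two rows, or two columns, by their sum. This lowers the rank by at most one. Restoring the original graph gives
$$\varrho_l+1\ge\frac{q+1}2-c_l-\Big(q+1+\frac{t_o+1}2-(t+b_l+2)\Big),$$
or equivalently
$$q-2b_l+2\varrho_l\ge t_o+2(t_e-c_l). \tag{14}$$

Now identify all the odd classes to one point, leaving $t_e+1$ points. The components for mode $l$ partition these points into $c_l+1$ parts, which are spanned by a forest with $t_e-c_l$ edges. The union of the $d$ forests is connected, because the join of the $\pi_l$ has one block. Hence $\sum_l(t_e-c_l)\ge t_e$. Summing (14) completes the proof. $\square$

**Theorem 5.1 (Low-degree lower bound).** There is a constant $C=C(d)$ with the following property. Let $1\le s\le\sqrt n$, $\tau>0$ and $m,D\ge1$. Suppose that
$$\lambda^2\le(2D)^{-C}\tau^2\mu,\qquad\text{where }\ \mu=\min\Big\{1,\ \frac s{\sqrt m},\ \frac{s^d}m\Big\}.$$
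Under the prior (13), every estimator of degree $D$ satisfies
$$\mathbb E\|\widehat X-X\|^2\ge(1-\rho^d)\,\mathbb E\|X\|^2 .$$

*Proof.* Fix a coefficient $x=W_{\mathbf a}$. It has mean zero, and $\mathbb Ex^2=\lambda^2s^{-d}\rho^d$. Apply (F4) conditionally on the positions, and then average over them. By Parseval's identity, it suffices to bound the expectation of the subtracted sum by $\rho^d\,\mathbb Ex^2$.

Group the tuples $(j_1,\dots,j_q)$ by their pattern of equalities. There are at most $q!$ patterns. A pattern with $t$ classes accounts for at most $m^t$ tuples, and its classes have independent uniform positions.

Expand the cumulant using (F5) and the factorization (13). Let $\kappa_j$ be the $j$-th cumulant of $u_{l,a}$. It vanishes for odd $j$, and the moment–cumulant formula gives $|\kappa_j|\le\rho j^{2j}$. A free block $G$ contributes $\kappa_{|G|}\Phi_G$. A block $G$ containing $0$ contributes at most $2^{|G|/2}|\kappa_{|G|}|$ in modulus.

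The coordinates of the positions are independent across modes. By Lemma 5.1, the mean square of one term is at most
$$(2D)^{C'q}(\lambda^2s^{-d})^{q+1}\prod_l\rho^{2b_l+2}n^{2b_l-\varrho_l}
=\rho^d\,\mathbb Ex^2\cdot(2D)^{C'q}\lambda^{2q}\prod_ls^{2b_l-q}n^{-\varrho_l}.$$
Since $n\ge s^2$, Lemma 5.2 bounds the last product by $s^{-dt_o-2t_e}$. The expansion has at most $((q+1)!)^d$ terms. By the triangle inequality in $L^2$, the whole cumulant satisfies the same bound with a larger constant $C''$.

Finally, $q\ge t_o+2t_e$ and $\mu\le1$, so
$$m^t\mu^qs^{-dt_o-2t_e}\le\Big(\frac{m\mu}{s^d}\Big)^{t_o}\Big(\frac{m\mu^2}{s^2}\Big)^{t_e}\le1 .$$
With $C=C''+1$, the subtracted sum in (F4) has expectation at most
$$\rho^d\,\mathbb Ex^2\sum_{q\ge1}2^{-q}=\rho^d\,\mathbb Ex^2.\qquad\square$$

Suppose $s\le n^{1/2-\eta}$. By Proposition 4.1 and Chernoff's bound, a draw from (13) satisfies Assumption 4.1, with $2s$ in place of $s$, except with probability $O(1/n+e^{-s/3})$. Thus Theorem 5.1 concerns instances to which Theorem 4.1 applies. For polylogarithmic $D$ and $m\ge Cs^2\log n$, it matches (10) up to polylogarithmic factors.

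For $m\le s^2$, such estimators essentially do no better than the zero estimator at an inverse polylogarithmic signal-to-noise ratio. For $d=2$ and $m\ge s^2$, we have $\mu=s^2/m$, which is the rate of sparsity alone.

## 6 Conclusion

For fixed order and rank and scattered cosine frequencies, sparsity and low rank together allow polynomial-time inpainting from $O(s^2\log n)$ random pixels. When $d\ge3$ and $s=n^\alpha$ with $0<\alpha<1/2$, this is polynomially fewer than either prior or their convex combination requires. Under noise, the algorithm attains the rate $\tau^2\min\{s/\sqrt m,\,s^d/m\}$ up to logarithms, and estimators of polylogarithmic degree cannot improve it by more than a polylogarithmic factor.

The lower bound does not cover all polynomial-time algorithms, and it does not apply when $\tau=0$. The upper bound does not cover long intervals of frequencies or growing rank. These cases remain open.
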